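# On the bias of adjusting for a preferentially mismeasured confounder: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adjustment for a proxy of a confounder may or may not reduce confounding bias. Peña, Balgi, Sjölander, and Gabriel proved that the adjusted risk difference lies between the true and the crude ones when the confounder is uniform and both the exposure and the proxy have preferential distributions. We prove their theorem by applying one formula for a weighted mean three times. The proof needs no lemmas, and it shows that adjustment multiplies the bias by an explicit factor between 0 and 1. We also show that the companion result for monotonic settings is false as stated, and that it holds under one further assumption on the observed variables.

**Keywords:** bias attenuation, causal inference, confounding, misclassification

**MSC 2020:** 62D20

## 1 Introduction

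When a confounder is recorded with error, an analyst can adjust for the recorded proxy or leave the association between exposure and outcome unadjusted. In general, neither choice recovers the average causal effect. One would then like to know whether the adjusted measure at least lies between the true and the crude ones.

Greenland [1] suggested that it does for a binary confounder with non-differential error. Ogburn and VanderWeele [2] gave a counterexample, and proved the claim under a monotonicity condition. They later considered ordinal confounders with tapered misclassification [3]. Zhang and Lee [4] treated ordered confounders under positive dependence assumptions, and noted that their results do not directly apply to unordered categories. Without monotonicity, Peña [5,6] proved the claim for binary variables with symmetric distributions.

Peña et al. [7, Theorem 3] extended the latter result to any number of categories. This is the main new theorem of their article, and theirs is the only proof of it that we know. After three lemmas, the proof writes the adjusted and the crude biases as multiples of a common contrast, and then compares the two coefficients. This requires studying the distribution of the confounder in every stratum of the proxy.

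We give a proof that examines a single stratum. It covers the theorem in full and gives the ratio of the two biases exactly. The other result announced in ref. [7] adapts ref. [3] to non-binary exposures. That result cannot be proven as stated, because it has a counterexample with three levels. We present the counterexample and prove a corrected version.

## 2 Preliminaries

We keep the notation of ref. [7]. The exposure is $A$, the outcome is $Y$, the unobserved confounder is $C$, and its proxy is $D$. The outcome may be discrete or continuous, with finite conditional means. The variables $C$ and $D$ have levels $1,\dots,K$ with $K\ge 2$. Throughout, $C$ suffices to control confounding, and the error is non-differential, i.e., $(A,Y)\perp D|C$. In particular,

$$p(d|a,c)=p(d|c)\quad\text{and}\quad E[Y|a,c,d]=E[Y|a,c]. \tag{1}$$

The mean of the potential outcome $Y_a$ and its proxy-adjusted counterpart are

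$$E[Y_a]=\sum_c E[Y|a,c]\,p(c)\quad\text{and}\quad S_a=\sum_d E[Y|a,d]\,p(d),$$

where $E[Y|a,c]$ is read as $E[Y_a|c]$ if $p(a|c)=0$. For exposure levels $a$ and $\bar a$, we compare

$$RD_{\text{true}}=E[Y_a]-E[Y_{\bar a}],\qquad RD_{\text{obs}}=S_a-S_{\bar a},\qquad RD_{\text{crude}}=E[Y|a]-E[Y|\bar a].$$

We call $p(D|C)$ *preferential* if, for some permutation $\pi_D$ and some $p_D>1/K$, each level $c$ gives probability $p_D$ to $\pi_D(c)$ and probability $q_D=(1-p_D)/(K-1)$ to every other level of $D$. When $A$ has $K$ levels, the same definition applies to $p(A|C)$, with parameters $\pi_A$, $p_A$, and $q_A$. We measure the strength of the two preferences by

$$t=p_A-q_A\quad\text{and}\quad s=p_D-q_D.$$

Then, $s,t\in(0,1]$, $q_A=(1-t)/K$, and $q_D=(1-s)/K$.

If $p_A=p_D=1$, then $A$ determines $D$ and $RD_{\text{obs}}$ is undefined. Under the convention of ref. [7] that $RD_{\text{obs}}=RD_{\text{crude}}$ when $p_A=1$, there is nothing to prove in this case. We therefore take $st<1$.

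For ordinal $C$ and $D$, we call $p(D|C)$ *tapered* if the entries of the matrix $(p(d|c))$ never increase as one moves away from the diagonal along a row or a column. This notion is used only in Section 4.

## 3 Non-monotonic settings

The first conclusion of the theorem below is Theorem 3 of ref. [7], under the same assumptions. The second conclusion sharpens it to an equality. Proofs are in the Appendix.

**Theorem 1.** *Suppose that $A$, $C$, and $D$ are categorical with $K$ levels each, that $p(C)$ is uniform, and that $p(A|C)$ and $p(D|C)$ are preferential. Then, $RD_{\text{obs}}$ is between $RD_{\text{true}}$ and $RD_{\text{crude}}$ for every pair of exposure levels. More precisely, define $r$ and $\lambda$ by*

$$1-r=\frac{(1-s)(1-t)}{1+(K-1)st}\quad\text{and}\quad\lambda=\frac{1-sr}{1-st}. \tag{2}$$

*Then, $0\le\lambda\le1$, and every exposure level $a$ satisfies*

$$S_a-E[Y_a]=\lambda\,(E[Y|a]-E[Y_a]). \tag{3}$$

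The idea of the proof is as follows. Among the individuals with exposure $a$, the proxy is uniform except for some extra mass at one level. Hence, the crude mean $E[Y|a]$ is a weighted average of $S_a$ and the mean outcome at that one level of the proxy. The crude mean and the mean at that level can both be written down at once, so we can solve for $S_a$.

Two steps have counterparts in earlier work. The expansion of the crude mean over $C$ corresponds to equation (7) of ref. [7]. Its expansion over $D$ appears for $K=2$ in equation (16) of ref. [6], and a similar expansion closes the proof in ref. [7]. Those proofs use the expansion over $D$ to determine a sign, after a separate analysis of $S_a$. Solving it for $S_a$ makes that analysis unnecessary, together with the comparisons between strata in Lemmas 16 and 17 of ref. [7].

Equation (3) also yields two corollaries from ref. [7]. The first is Corollary 4 there, where it is proven by differentiating and factoring a rational function.

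**Corollary 2.** *In the setting of Theorem 1, fix $p_A<1$. Then, $\lambda$ is strictly decreasing in $p_D$. So is $|RD_{\text{obs}}-RD_{\text{true}}|$, unless it is identically zero.*

The second is Corollary 6 there. Its "if and only if" form requires excluding the boundary cases $p_A=1$ and $p_D=1$, in which $S_a=E[Y|a]$ and $S_a=E[Y_a]$, respectively.

**Corollary 3.** *In the setting of Theorem 1, if $p_A,p_D<1$, then $S_a-E[Y_a]$ and $E[Y|a]-S_a$ have the same sign.*

For example, let $K=2$. Then, $r=(s+t)/(1+st)$ and

$$\lambda=\frac{1-s^2}{1-s^2t^2}.$$

This is the factor that Pearl [8, Section 3.11] obtained for standardized linear models, with $t$ and $s$ in place of the path coefficients from $C$ to $A$ and from $C$ to $D$. Thus, equation (3) is a categorical analog of his formula.

## 4 Monotonic settings

Let now $C$ and $D$ be ordinal, and let $A$ be discrete or continuous. Consider the following conditions on two exposure levels $a$ and $\bar a$:

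- (i) $p(A,D)$ is strictly positive, and $p(D|C)$ is tapered.
- (ii) $p(a|C)$ and $p(\bar a|C)$ are monotonic in $C$, in opposite directions.
- (iii) $E[Y|a,C]$ and $E[Y|\bar a,C]$ are monotonic in $C$, in the same direction.

Theorem 2 of ref. [7] asserts that these conditions place $RD_{\text{obs}}$ between $RD_{\text{true}}$ and $RD_{\text{crude}}$. Theorem 1 there is the version for a single exposure level, with the conclusion that $S_a\ge E[Y_a]$ if and only if $E[Y|a]\ge S_a$. Both assertions fail.

**Theorem 4.** *There is a distribution with $K=3$ that satisfies (i)–(iii) and has $S_a<E[Y|a]<E[Y_a]$ and $RD_{\text{obs}}<RD_{\text{crude}}<RD_{\text{true}}$. The exposure can be taken to be ternary or binary.*

The binary case is the statement that ref. [7] attributes to ref. [3]. In the ternary case, our example has preferential $p(A|C)$ and $p(D|C)$, so it also shows that uniformity cannot be dropped from Theorem 1 above.

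The gap is at the end of the proof of Lemma 14 in ref. [7]. That proof deduces that $p(a|D)$ is monotonic by taking the $2\times2$ minors of a tapered matrix to be non-negative, which they need not be. However, the monotonicity of $p(a|D)$ concerns observed variables only, and assuming it restores the result.

**Theorem 5.** *Suppose that (i)–(iii) hold, and that $p(a|D)$ and $p(\bar a|D)$ are monotonic in $D$. Then, $S_a$ is between $E[Y_a]$ and $E[Y|a]$, and $RD_{\text{obs}}$ is between $RD_{\text{true}}$ and $RD_{\text{crude}}$. The first conclusion needs no assumption about $\bar a$.*

The ingredients of this repair are known. We compare $S_a$ with $E[Y_a]$ as Zhang and Lee do [4, Lemma 4], following VanderWeele [9]. We compare $S_a$ with $E[Y|a]$ by writing the valid part of the proof of Lemma 14 in ref. [7] as a covariance inequality.

## 5 Discussion

For a uniform confounder and preferential distributions, adjusting for the proxy removes the fraction $1-\lambda$ of the bias at every exposure level, whatever the outcome. This explains why the theorem of Peña et al. needs no monotonicity. The biases at the two exposure levels shrink by the same factor, so their difference does too.

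Tapered misclassification does not guarantee a reduction in bias, even under monotonicity. It does when combined with the observable condition in Theorem 5. Alternatively, for a binary exposure, it can be replaced by the positive dependence conditions of ref. [4].

## Appendix

### A Proofs for Section 3

**Proof of Theorem 1.** Relabel the levels of $A$ and $D$ so that $\pi_A$ and $\pi_D$ are the identity. Since $p(d)=(p_D+(K-1)q_D)/K=1/K$, the distribution $p(D)$ is uniform, and likewise $p(A)$. Fix $a$, and write

$$u_x(i)=\frac{1-x}{K}+x\,\mathbf 1\{i=a\},\qquad i=1,\dots,K.$$

The mean of any function $f$ under $u_x$ is

$$\sum_i f(i)\,u_x(i)=(1-x)\,\frac1K\sum_i f(i)+x f(a). \tag{4}$$

By Bayes' rule and equation (1), three conditional distributions have this form:

$$\begin{aligned}
p(c|a)&=p(a|c)=u_t(c),\\
p(d|a)&=\sum_c p(d|c)\,u_t(c)=\frac{1-s}{K}+s\,u_t(d)=u_{st}(d),\\
p(c|a,D=a)&=u_r(c).
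\end{aligned}$$

The last line holds because both sides sum to 1 and, for $c\ne a$, the left side is $q_Dq_A/u_{st}(a)=(1-r)/K$.

Equation (3) is unaffected by subtracting a constant from $Y$, so we may assume that $E[Y_a]=\frac1K\sum_cE[Y|a,c]=0$. Let $m=E[Y|a,C=a]$. Apply equation (4) to $f(c)=E[Y|a,c]$ with $x=t$ and $x=r$, and to $f(d)=E[Y|a,d]$ with $x=st$. This gives

$$E[Y|a]=tm,\qquad E[Y|a,D=a]=rm,\qquad E[Y|a]=(1-st)S_a+st\,E[Y|a,D=a].$$

Hence, $(1-st)S_a=tm-st\,rm=(1-sr)E[Y|a]$, which is equation (3).

By equation (2), $0\le1-r\le1-t$. Thus, $0\le 1-sr\le 1-st$, i.e., $0\le\lambda\le1$. Finally, $\lambda$ does not depend on $a$, so subtracting equation (3) for $\bar a$ from equation (3) for $a$ gives

$$RD_{\text{obs}}=(1-\lambda)\,RD_{\text{true}}+\lambda\,RD_{\text{crude}}.\qquad\square$$

**Proof of Corollary 2.** Note that $s$ increases with $p_D$, and that

$$1-\lambda=s\cdot(r-t)\cdot\frac1{1-st}. \tag{5}$$

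Since $t<1$, equation (2) shows that $1-r$ is smaller than $1-t$ and strictly decreasing in $s$. Thus, the three factors in equation (5) are positive and strictly increasing in $s$. The second claim follows from $|RD_{\text{obs}}-RD_{\text{true}}|=\lambda\,|RD_{\text{crude}}-RD_{\text{true}}|$, where the last factor does not involve $p_D$. $\square$

**Proof of Corollary 3.** We have $\lambda<1$ by equation (5), and $\lambda>0$ because $sr\le s<1$. By equation (3), the two differences equal $\lambda$ and $1-\lambda$ times $E[Y|a]-E[Y_a]$, respectively. $\square$

### B Proofs for Section 4

**Proof of Theorem 4.** Let $p(C)=(1,10,2)/13$. Given $C$, let $A$ and $D$ be independent, each equal to $C$ with probability $1/2$ and to each other level with probability $1/4$. Let $Y=\mathbf 1\{A=1,C=3\}$, $a=1$, and $\bar a=3$. Condition (i) is immediate. Conditions (ii) and (iii) hold because

$$p(a|C)=\left(\tfrac12,\tfrac14,\tfrac14\right),\quad p(\bar a|C)=\left(\tfrac14,\tfrac14,\tfrac12\right),\quad E[Y|a,C]=(0,0,1),\quad E[Y|\bar a,C]=(0,0,0).$$

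All the means for $\bar a$ vanish, so $RD_{\text{true}}=E[Y_a]$, $RD_{\text{obs}}=S_a$, and $RD_{\text{crude}}=E[Y|a]$.

We have $E[Y_a]=2/13$. Moreover, $p(C|a)=(1,5,1)/7$, so $E[Y|a]=1/7$. For $d=1,2,3$, the distribution $p(C|a,d)$ is proportional to $(2,5,1)$, $(1,10,1)$, and $(1,5,2)$, respectively. Since $p(D)=(14,23,15)/52$,

$$S_a=\frac{14}{52}\cdot\frac18+\frac{23}{52}\cdot\frac1{12}+\frac{15}{52}\cdot\frac28=\frac{89}{624}<\frac{89}{623}=\frac17<\frac2{13}.$$

For a binary exposure, merge levels 2 and 3 of $A$ into $\bar a$. Then, $p(\bar a|C)=(1/2,3/4,3/4)$, so (i)–(iii) still hold, and none of the means changes. $\square$

In this example, $p(a|D)=(2/7,\,6/23,\,4/15)$, which is not monotonic.

**Proof of Theorem 5.** We use two facts. The first is Chebyshev's covariance inequality: $\operatorname{cov}(f(X),h(X))\ge0$ for non-decreasing $f$ and $h$. It holds because twice the covariance equals $E[(f(X)-f(X'))(h(X)-h(X'))]$, where $X'$ is an independent copy of $X$.

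The second is that $E[f(D)|C]$ is non-decreasing whenever $f$ is, and hence likewise for non-increasing $f$ (see also [4, Proposition 5]). Indeed,

$$E[f(D)|c+1]-E[f(D)|c]=\sum_d\big(f(d)-f(c)\big)\big(p(d|c+1)-p(d|c)\big).$$

Since $p(D|C)$ is tapered, both factors are non-positive for $d\le c$ and non-negative for $d>c$.

Write $g(c)=p(a|c)$, $\mu(c)=E[Y|a,c]$, and $e(d)=p(a|d)=E[g(C)|d]>0$. Suppose first that $g$ and $\mu$ are non-decreasing. Then, the monotonic function $e$ is non-decreasing too. For if it is non-increasing, the two facts give

$$\operatorname{var}(e(D))=\operatorname{cov}(g(C),e(D))=\operatorname{cov}(g(C),E[e(D)|C])\le0,$$

so that $e$ is constant.

By Bayes' rule, equation (1), and the first fact applied given $D=d$,

$$E[Y|a,d]=\frac{E[\mu(C)g(C)|d]}{e(d)}\ge E[\mu(C)|d].$$

Averaging over $p(D)$ gives $S_a\ge E[Y_a]$. Averaging the equality alone gives

$$S_a=E\left[\frac{\mu(C)g(C)}{e(D)}\right]=E[\mu(C)w(C)|a],\qquad\text{where } w(c)=p(a)\,E\left[\frac1{e(D)}\,\middle|\,c\right].$$

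Here, $E[w(C)|a]=E[g(C)/e(D)]=1$, and $w$ is non-increasing by the second fact. The first fact applied given $A=a$ then yields $S_a\le E[\mu(C)|a]=E[Y|a]$.

The other cases reduce to this one by reversing the order of the levels of both $C$ and $D$, which preserves tapering, or by replacing $Y$ with $-Y$, or both. Therefore, $E[Y_a]\le S_a\le E[Y|a]$ when $g$ and $\mu$ are monotonic in the same direction, and both inequalities are reversed when the directions are opposite. By (ii) and (iii), one of these chains holds for $a$ and the other for $\bar a$. Subtracting them completes the proof. $\square$
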